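\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,mdframed,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Eloc}{\mathcal{E}_{\mathrm{loc}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\title{\LARGE\bf Universal Generalization of Transformer-Based Neural Quantum States for Sign-Free Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformer-based neural quantum states are trained on families of Hamiltonians and then applied to couplings and system sizes they have never seen. The available theory for this behavior assumes regularity of the wavefunction and uses networks that grow with the system. In this paper, we prove that one fixed network suffices for all sign-free (stoquastic) Hamiltonians. For every degree bound and every $\epsilon>0$, there is a Transformer that reads the local terms of any such Hamiltonian, on any number $n$ of qubits and any graph of that degree, and outputs the amplitudes of a state whose energy is within $\epsilon n$ of the ground energy. Its depth, width and weights do not depend on $n$ or on the Hamiltonian. No spectral gap, area law or decay of correlations is assumed, so the result covers spin glasses and Hamiltonians whose low-energy states have no shallow circuits. We further show that, for transverse-field Ising models with bounded couplings of arbitrary sign, the Hamiltonian in the prompt can be replaced by a number of ground-state samples that is independent of $n$. The proof treats the log-amplitude as the value function of a local control problem and rests on a comparison principle over local graph limits. It uses compactness and gives no explicit dependence of the network size on $\epsilon$.
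\end{abstract}

\section{Introduction}

Finding low-energy states of local Hamiltonians is a basic task in many-body physics, quantum chemistry and optimization. A state of $n$ qubits has $2^n$ amplitudes, so classical methods search within a small variational family. The families that come with guarantees depend on geometry. Product states work for two-body interactions on graphs of high degree, and products of small blocks work on lattices and planar graphs \cite{BH}. On sparse expanders both fail. There, some Hamiltonians have no state of low energy density that a constant-depth circuit can prepare \cite{ABN}.

Neural quantum states (NQS) compute amplitudes with a neural network \cite{CT}, and Transformers are among the most accurate architectures for this purpose \cite{VRB}. Originally, a separate network was optimized for each Hamiltonian. More recent models take the couplings as part of their input, and one set of weights then serves a whole family of systems, including systems absent from training \cite{ZD,FNQS}.

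Qin, Qu and Hero \cite{QQH} began a theory of this generalization using in-context learning (ICL). They bound the error of predicting an amplitude from $N$ examples by $O(\sqrt{\log N/N})$, with a Transformer whose depth grows at least linearly in $n$. The constant depends on a Fourier norm of the class of wavefunctions, which is assumed rather than derived from a Hamiltonian, and the error of the normalized state is divided by the Hilbert space dimension. They ask for conditions intrinsic to quantum systems that could replace such assumptions. This leads to the following question.

\medskip
\begin{mdframed}[linewidth=0.3pt]
\centering {\bf Question}: Is there a physical condition under which a single Transformer produces a near-ground state of every Hamiltonian, at every system size?
\end{mdframed}
\medskip

In this paper, we show that the absence of a sign problem is such a condition. Theorem~\ref{thm:main} gives a fixed Transformer that, prompted with any sign-free Hamiltonian of bounded degree, outputs a wavefunction with energy error at most $\epsilon$ per qubit. Thus the amplitudes of a near-ground state can be evaluated in linear time, without optimization or advice, although approximating the ground energy itself is NP-hard. Theorem~\ref{thm:icl} obtains the same guarantee for Ising models with unknown couplings from a constant number of in-context examples. We then derive a mean squared error (MSE) bound for normalized amplitudes and an extension to long-range interactions.

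The proof starts from the classical representation of ground states by stochastic control \cite{Holland,Fleming}, which has also been used to train NQS \cite{GL}. The optimal control depends on the whole configuration and on the whole Hamiltonian. Our main technical result is that a finite list of local control rules, chosen once for all Hamiltonians, always contains one whose cost is close to the ground energy. Section~\ref{sec:physical} compares our results with earlier work, and the proofs are in the appendices.

{\bf Notation}: For $x\in\{0,1\}^n$, the string $x^T$ is $x$ with the bits in $T$ flipped, and $x^j=x^{\{j\}}$. The ball of radius $R$ around site $j$ is $B_R(j)$. For a distribution $q$, its marginal on $B$ is $q_B$, and $\sqrt q$ is the unit vector with entries $\sqrt{q(x)}$. We write $\nu(f)=\int f\,d\nu$. Bold capitals denote the matrices of the Transformer. Logarithms are natural, and $C$ denotes a constant, independent of $n$, that may change from line to line.

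\section{Basic Concepts for Sign-Free Neural Quantum States}

\subsection{Hamiltonians and Neural Quantum States}

Let $G$ be a graph on $[n]$ with maximum degree at most $\Delta$. A \emph{sign-free Hamiltonian of degree $\Delta$} is
\begin{equation}\label{eq:H}
H=\sum_{j=1}^n h_j ,
\end{equation}
where $h_j$ is a real symmetric matrix acting on the qubits in $B_1(j)$, with $\|h_j\|\le1$ and nonpositive off-diagonal entries. After rescaling, this covers every sum of bounded stoquastic $k$-qubit terms \cite{BDOT} with boundedly many terms per qubit. Examples include hard-core bosons, CSS codes, classical constraint satisfaction problems, and the transverse-field Ising model
\begin{equation}\label{eq:ising}
H=-\sum_j X_j+\sum_{\{i,j\}\in G}J_{ij}Z_iZ_j+\sum_j J_jZ_j,\qquad |J_{ij}|,|J_j|\le J_{\max}.
\end{equation}
An NQS is an unnormalized function $\psi$ on $\{0,1\}^n$ computed by a network. Its energy is $\cE_H(\psi)=\langle\psi,H\psi\rangle/\langle\psi,\psi\rangle$, and the ground energy is $E_0(H)=\min_\psi\cE_H(\psi)$.

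\subsection{Transformer}

We use the sigmoid attention and ReLU layers of \cite{QQH}, with one token per site, attention masked by the interaction graph, and no length normalization. Let $\bm X\in\R^{E\times n}$ hold the tokens as columns.

\begin{itemize}
\item {\bf Attention layer.} With $\bm A$ the adjacency matrix of $G$ and $\sigma$ the entrywise sigmoid, a single head computes
\[
\mathrm{Attn}(\bm X)=\bm X+\bm V\bm X\big(\bm A\odot\sigma(\bm X^\top\bm Q^\top\bm K\bm X)\big).
\]
\item {\bf Feed-forward layer.} This layer computes $\mathrm{FF}(\bm X)=\bm X+\bm U\,\mathrm{ReLU}(\bm W\bm X)$.
\end{itemize}

\paragraph{Multi-layer Transformers.} All weight matrices are $E\times E$. We set $\bm X^{(\ell)}=\mathrm{FF}_\ell(\mathrm{Attn}_\ell(\bm X^{(\ell-1)}))$ for $\ell\le L$. The readout sums over tokens and takes the largest of $M$ channels:
\begin{equation}\label{eq:readout}
\wh\psi(x)=\exp\Big(\max_{m\in[M]}\sum_{j=1}^n\bm X^{(L)}(m,j)\Big).
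\end{equation}
The same weights apply to every $n$, and one amplitude costs $O(n)$ operations.

\section{Generalization Across Hamiltonians and System Sizes}

\subsection{In-context Learning}

Column $j$ of $\bm X^{(0)}$ contains a constant $1$, zero padding, and the one-hot code of a symbol from a finite alphabet. The symbol consists of the query bit $x_j$, a positional label, and the part of the prompt stored at $j$.

A \emph{distance-$r$ coloring} gives different colors to distinct sites within distance $r$. The greedy algorithm finds one with $(\Delta+1)^r$ colors in time $O(n)$. The positional label consists of the colors of $j$ in a distance-$2$ coloring and in a distance-$2L$ coloring. Our results hold for every choice of these colorings from the stated palettes. We consider two prompts.
\begin{itemize}
\item The \emph{Hamiltonian prompt} stores at $j$ the entries of $h_j$, rounded down to multiples of a fixed number $\lambda$. The qubits of $B_1(j)$ are ordered by their first color.
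\item The \emph{example prompt} stores at $j$ the bits $x^{(1)}_j,\dots,x^{(N)}_j$ of $N$ independent samples from $|\psi^\star|^2$, where $\psi^\star$ is the normalized ground state. It contains neither couplings nor amplitude labels.
\end{itemize}

\subsection{Generalization Analysis}

\begin{theorem}\label{thm:main}
For every $\Delta$ and $\epsilon>0$ there are a precision $\lambda$ and a Transformer, depending only on $\Delta$ and $\epsilon$, with the following property. For every $n$ and every sign-free Hamiltonian $H$ of degree $\Delta$ on $n$ qubits, the output under the Hamiltonian prompt satisfies
\[
\cE_H(\wh\psi)\le E_0(H)+\epsilon n .
\]
\end{theorem}

\begin{theorem}\label{thm:icl}
For every $\Delta$, $J_{\max}$ and $\epsilon>0$ there are a number $N$ and a Transformer, depending only on these parameters, with the following property. For every $n$ and every model \eqref{eq:ising} on a graph of degree at most $\Delta$, the output under the example prompt satisfies
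\[
\E\,\cE_H(\wh\psi)\le E_0(H)+\epsilon n ,
\]
where the expectation is over the $N$ examples.
\end{theorem}

The proofs are in Appendices~\ref{app:main}--\ref{app:icl}. The energies are those of the exactly normalized state, summed over all $2^n$ configurations.

On a lattice, a statement like Theorem~\ref{thm:main} follows by cutting the system into blocks and multiplying their ground states. The difficulty lies in general graphs, where every such cut may remove a constant fraction of the terms. The Hamiltonians of \cite{ABN} come from CSS codes and are sign-free. For them, and for small $\epsilon$, the state $\wh\psi$ cannot be prepared by any constant-depth circuit.

It is necessary that $\wh\psi$ be hard to sample in the worst case. Diagonal Hamiltonians include bounded-occurrence Max-3SAT. By the PCP theorem \cite{ALMSS}, a polynomial-time sampler for states with a small enough energy error would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. Barring this collapse, no fixed autoregressive NQS satisfies Theorem~\ref{thm:main}. The theorem therefore separates unnormalized from autoregressive models.

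\paragraph{Proof Sketch}
Let a controller flip bits at rates of its choice. It pays the diagonal energy, plus an entropic cost for deviating from the hopping amplitudes of $H$. Fix a control rule, and let $-u(x)$ be its expected cost from $x$, discounted at a small rate $\tau$. For a time-independent rule, the backward equation gives the pointwise inequality
\begin{equation}\label{eq:sub}
\Eloc[u](x):=\frac{(He^u)(x)}{e^{u(x)}}\le-\tau u(x).
\end{equation}
The distribution proportional to $e^{2u}$ has entropy at most $n\log 2$, so the mean of $u$ under it is within $n$ of $\max u$. Hence $\cE_H(e^u)\le-\tau\max u+\tau n$. It is enough that \emph{some} starting configuration has a low cost, and the network never has to find it. Inequality \eqref{eq:sub} is also preserved by pointwise maxima, so the readout \eqref{eq:readout} can combine several rules without knowing which one is good. For a local rule, $u$ is nearly a sum of local functions, which a Transformer can compute.

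The main task is to show that a good local rule exists. The ideal rates involve the ratios $\psi^\star(x^T)/\psi^\star(x)$. A local approximation makes errors at a constant fraction of the sites. After these errors the configuration is no longer typical for $\psi^\star$, and the approximation may stop being valid. We therefore let the distribution drift and track one quantity, its \emph{visible energy}, which is computed from square roots of local marginals. We construct local rates whose cost is nearly the visible energy and which nearly preserve it to first order in time. To bound its change, we lift the classical dynamics to a Lindblad evolution whose jump operators almost annihilate the current state. A maximum principle on the compact space of local statistics extends this infinitesimal statement to all times, and compactness then leaves finitely many rules.

\subsection{Physical Properties of the Predicted State}\label{sec:physical}

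Let $\ol\psi=\wh\psi/\|\wh\psi\|$. For a positive wavefunction $\varphi$, the normalized amplitudes of qubit $j$ given the other qubits form the vector
\[
\chi_j^\varphi(x)=\frac{(\varphi(x),\varphi(x^j))}{\sqrt{\varphi(x)^2+\varphi(x^j)^2}} .
\]
These vectors determine $\varphi$ up to a scalar.

\begin{corollary}\label{cor:phys}
Write $\cE_H(\wh\psi)=E_0(H)+\eta n$, so that $\eta\le\epsilon$ in Theorem~\ref{thm:main} and $\E\eta\le\epsilon$ in Theorem~\ref{thm:icl}. If $H(x,x^j)\le-\Gamma<0$ for all $x$ and $j$, then
\begin{equation}\label{eq:mse}
\frac1n\sum_{j=1}^n\E_{x\sim\ol\psi^2}\big\|\chi_j^{\wh\psi}(x)-\chi_j^{\psi^\star}(x)\big\|_2^2\le\frac{\eta}{\Gamma}.
\end{equation}
Without this condition, every Hermitian $O$ and every $s>0$ satisfy
\begin{equation}\label{eq:obs}
\frac{E_0(H+sO)-E_0(H)-\eta n}{s}\le\langle\ol\psi,O\ol\psi\rangle\le\frac{E_0(H)-E_0(H-sO)+\eta n}{s}.
\end{equation}
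\end{corollary}

The MSE in \eqref{eq:mse} compares unit vectors and involves no factor of the Hilbert space dimension. By \eqref{eq:obs}, the density of an extensive observable converges to its ground-state value as $\epsilon\to0$, wherever the limiting energy density is differentiable in the corresponding field. The degree bound can also be replaced by a bound on the interaction strength, which admits power-law and mean-field models.

\begin{corollary}\label{cor:long}
For every $k$ and $\epsilon>0$ there is a Transformer with the following property. Let $H=\sum_a h_a$ be any sum of sign-free terms, each acting on at most $k$ qubits, with $\sum_{a\ni j}\|h_a\|\le1$ for every qubit $j$. When prompted with a random sparsification of $H$, the Transformer outputs $\wh\psi$ with $\E\,\cE_H(\wh\psi)\le E_0(H)+\epsilon n$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. We now relate our results to earlier work.

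\begin{itemize}
\item {\bf Generalization theory.} The bounds of \cite{QQH} allow complex amplitudes and continuous variables, but they need a regularity assumption and a depth that grows with $n$. Huang et al.\ \cite{HKTAP} learn local observables, rather than wavefunctions, within one gapped phase. To our knowledge, Theorem~\ref{thm:main} is the first guarantee for one wavefunction model across all phases, sizes and bounded-degree graphs.

\item {\bf Representation of ground states.} Deep Boltzmann machines represent ground states by unrolling imaginary time \cite{GD,CNI}, but their amplitudes are sums over exponentially many hidden configurations. Yang et al.\ \cite{YSBP} obtain networks of quasi-polynomial size on lattices, assuming decay of conditional mutual information. Their accuracy, in total variation, is much stronger than ours. On general bounded-degree graphs, we know of no earlier proof that sign-free Hamiltonians have low-energy states with efficiently computable amplitudes, even when the network may be tailored to $H$.

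\item {\bf Classical witnesses.} Aharonov and Grilo \cite{AG}, and later Chattopadhyay, Renard and Spooner \cite{CRS}, give classical witnesses for frustration-free stoquastic problems. Our entropy bound plays the role of the count of reachable strings in \cite{AG}. A witness is supplied by a prover and can be NP-hard to find. Theorem~\ref{thm:main} computes the wavefunction from $H$ alone.

\item {\bf Borrowed techniques.} Testing at a maximum of the difference of two functions, and taking maxima of subsolutions, come from the theory of viscosity solutions \cite{CL}. Jump operators that annihilate a target state come from dissipative state preparation \cite{VWC}. Our space of local statistics is that of \cite{AL}. The identity that recovers couplings in Appendix~\ref{app:icl} is an instance of the commutator equations of \cite{BAL}.
\end{itemize}

\section{Conclusion}

In this paper, we proved that one Transformer produces near-optimal variational states for all sign-free Hamiltonians of a given degree. For Ising models, a constant number of examples can replace the Hamiltonian.

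Several questions remain open. Our proof gives no explicit bound on the network size or on $N$ in terms of $\epsilon$. The accuracy is in energy per qubit and does not imply global fidelity. We prove that the weights exist, not that training finds them, and we report no simulations. Continuous variables and Hamiltonians with a sign problem are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a stronger statement. For a distribution $q$ on $\{0,1\}^n$ and $R\ge1$, put
\[
E_R(q)=\sum_j\big\langle\sqrt{q_{B_R(j)}},\,h_j\sqrt{q_{B_R(j)}}\big\rangle .
\]

\begin{theorem}\label{thm:strong}
For every $\Delta$ and $\epsilon\in(0,1]$ there are $R$, $\lambda$ and a Transformer such that $\cE_H(\wh\psi)\le E_R(q)+\epsilon n$ for every sign-free $H$ of degree $\Delta$ and every $q$.
\end{theorem}

Applying Lemma~\ref{lem:dom} of Appendix~\ref{app:aux} to the reduced density matrices of a ground state $\psi^\star$ gives $E_R(|\psi^\star|^2)\le E_0(H)$. So Theorem~\ref{thm:strong} implies Theorem~\ref{thm:main}.

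Set $\delta=\tau=\epsilon/6$ and $\lambda=2^{-\Delta-2}\delta$. Round the entries of each $h_j$ down to multiples of $\lambda$, and then subtract $\lambda$ from each off-diagonal entry. This changes $h_j$ by at most $\delta$ in norm. It therefore suffices to prove the bound with error $4\delta n$ for these \emph{rounded} terms, which range over a finite set.

A \emph{move} at $j$ is a pair $\alpha=(j,T)$ with $\emptyset\ne T\subseteq B_1(j)$. Write $x^\alpha=x^T$, $f^\alpha(x)=f(x^\alpha)$ and $\nabla_\alpha f=f^\alpha-f$, and let $X_\alpha$ be the operator that flips $T$. Then
\begin{equation}\label{eq:moves}
h_j=d_j-\sum_{\alpha\text{ at }j}a_\alpha X_\alpha ,
\end{equation}
where $d_j$ and $a_\alpha$ are functions of $x_{B_1(j)}$ with $|d_j|\le2$, $\lambda\le a_\alpha\le2$ and $\nabla_\alpha a_\alpha=0$.

\subsection{Local Statistics and Visible Energy}

An \emph{instance} $I$ is a finite or countable graph of degree at most $\Delta$, with a distance-$2$ coloring and a rounded term at each site. Let $\Omega$ be the set of isomorphism classes of triples $(I,o,x)$, where $I$ is connected, $o$ is a root site and $x$ is a configuration. A function on $\Omega$ is \emph{$R$-local} if it depends only on $B_R(o)$ with its colors, terms and bits. In the topology generated by local functions, $\Omega$ is compact and metrizable.

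A site is determined by the colors along a path to it from $o$, so flips are well defined on $\Omega$. A root move is specified by a set of colors. Integrals attached to a root move are restricted to the roots at which it exists.

The edges with a given pair of end colors form a matching. Moving the root along this matching, and fixing an unmatched root, is a continuous involution of $\Omega$. Let $\cP$ be the set of probability measures invariant under all these involutions. It is weakly compact. A finite instance $I$ and a distribution $q$ define a measure $\nu_{I,q}\in\cP$: take $o$ uniform and $x\sim q$, and keep the component of $o$. Every $\nu\in\cP$ has two properties.
\begin{itemize}
\item[(P1)] The conditional law $\mu$ of $x$ given $(I,o)$ is almost surely unchanged when the root is moved. This follows from uniqueness of disintegration, since each involution preserves $\nu$, acts bijectively on pairs $(I,o)$, and leaves $x$ unchanged.
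\item[(P2)] If $f(I,i,j)$ is bounded, measurable and zero beyond some distance between $i$ and $j$, then $\E\sum_jf(I,o,j)=\E\sum_if(I,i,o)$. For $f$ supported on edges this is the assumed invariance. The general case is the mass transport principle \cite[Proposition 2.2]{AL}.
\end{itemize}

Let $\nu$ be any probability measure on $\Omega$, and let $\nu^\alpha$ be its image under a root move $\alpha$. Put $\ol\nu_\alpha=(\nu+\nu^\alpha)/2$, and define $\theta_\alpha:\Omega\to[0,\pi/2]$ by $d\nu=2\cos^2\theta_\alpha\,d\ol\nu_\alpha$. Then $\theta_\alpha(x^\alpha)=\pi/2-\theta_\alpha(x)$. The \emph{visible energy} is
\begin{equation}\label{eq:V}
\cV(\nu)=\nu(d_o)-\sum_{\alpha\text{ at }o}\int a_\alpha\sin2\theta_\alpha\,d\ol\nu_\alpha .
\end{equation}
Define $\cV_R(\nu)$ in the same way from the restriction of $\nu$ to $R$-local events. Let $\nu_b(w)$ be the probability that the rooted $R$-ball has type $b$ and carries the bits $w$, and let $h_b$ be the root term of $b$. Then
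\[
\cV_R(\nu)=\sum_b\langle\sqrt{\nu_b},h_b\sqrt{\nu_b}\rangle,
\]
so $\cV_R$ is continuous. Restriction replaces $\cos^2\theta_\alpha$ by a conditional expectation under $\ol\nu_\alpha$. By Lemma~\ref{lem:angle} and martingale convergence, $\cV_R\uparrow\cV$. Thus $\cV$ is bounded and lower semicontinuous.

Suppose $\rho$ is a random density matrix on $B_R(o)$ with $\E[\mathbf 1_{\text{type }b}\,\rho(w,w)]=\nu_b(w)$ for all $b,w$. Applying Lemma~\ref{lem:dom} to each matrix $\E[\mathbf 1_{\text{type }b}\,\rho]$ gives
\begin{equation}\label{eq:dom}
\cV_R(\nu)\le\E\tr(\rho h_o).
\end{equation}
In particular, taking $\rho$ to be the projector onto $\sqrt{q_{B_R(o)}}$ gives $n\cV_R(\nu_{I,q})\le E_R(q)$.

\subsection{Local Controls}

A \emph{control} $c$ assigns a nonnegative local function to each root move. Evaluating these functions with the root at $j$ gives a rate $c_\alpha(x)$ for every move at $j$, in every instance. The generator and the running cost are
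\[
\cL_cf=\sum_\alpha c_\alpha\nabla_\alpha f,\qquad
\kappa^c_j=d_j+\sum_{\alpha\text{ at }j}\Big(c_\alpha\log\frac{c_\alpha}{a_\alpha}-c_\alpha\Big),
\]
with $0\log0=0$. Let $P^c_t$ be the Markov semigroup. A \emph{policy} $\pi$ applies finitely many controls in succession, each for a finite time, and afterwards uses zero rates. Write $\pi(s)$ for its control at time $s$, and $\pi^s$ for the policy that remains after time $s$. Its value is
\[
v_\pi(I,o,x)=\E\int_0^\infty\tau e^{-\tau s}\kappa_o^{\pi(s)}(x_s)\,ds,\qquad x_0=x .
\]

\begin{lemma}\label{lem:speed}
The dynamics of a policy is well defined on every instance and preserves $\cP$. Moreover, $v_{\pi^s}=\sum_{\ell\ge1}f_\ell$, where $f_\ell$ is $\ell$-local and $\|f_\ell\|_\infty$ decays faster than every exponential, uniformly in $s$. In particular, $v_\pi$ is continuous.
\end{lemma}

\begin{proof}
We use the standard graphical construction \cite{Liggett}. Let all controls of $\pi$ be $r$-local, with $r\ge1$, and let $S$ be their total duration. Give each move a Poisson clock at the maximal rate, with uniform marks deciding acceptance. Consider the process in which only moves at sites of $B_\ell(o)$ are active.

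Fix $r'$. The processes for $\ell$ and $\ell+1$ agree on $B_{r'}(o)$ at all times unless a time-ordered chain of rings, with consecutive sites within distance $r+1$, leads from distance $\ell+1$ to $B_{r'+1}(o)$. Such a chain contains at least $k=\lfloor(\ell-r')/(r+1)\rfloor$ rings. A union bound over its last $k$ rings gives probability at most $C(CS)^k/k!$.

The processes therefore converge as $\ell\to\infty$. The same bound shows that the limit does not depend on the root, so it preserves $\cP$. Taking $r'=r$ and telescoping the values of the restricted processes gives the expansion, after a shift of the index.
\end{proof}

\subsection{Local Policies Attain the Visible Energy}

Let $Q_t$ be the semigroup of the control whose rates all equal $1$. The following lemma is the central step, and it is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $\nu\in\cP$ satisfy $\cV(\nu Q_t)\ge\cV(\nu)-Ct$ for some $C$ and all small $t>0$. Then for every $\gamma>0$ there is a control $c$ such that
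\[
\nu(\kappa^c_o)\le\cV(\nu)+\gamma
\qquad\text{and}\qquad
\cV(\nu P^c_t)\le\cV(\nu)+\gamma t\quad\text{for all small }t>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
There are a finite set $\Pi$ of policies and a radius $R$ such that $\min_{\pi\in\Pi}\nu(v_\pi)\le\cV_R(\nu)+\delta$ for all $\nu\in\cP$.
\end{lemma}

\begin{proof}
Let $\cJ(\nu)=\inf_\pi\nu(v_\pi)$. It is bounded above by the zero policy, and below because $c\log(c/a)-c\ge-a$. As an infimum of continuous functions, it is upper semicontinuous. Hence $\cJ-\cV$ attains its maximum $m_\star$ at some $\nu\in\cP$. We show that $m_\star\le0$.

Run any control $c$ for time $t$, and then a nearly optimal policy for $\nu P^c_t$. As $t\to0$, this gives
\[
\cJ(\nu)\le\tau t\,\nu(\kappa^c_o)+o(t)+e^{-\tau t}\cJ(\nu P_t^c).
\]
Substituting $\cJ(\nu)=\cV(\nu)+m_\star$ and $\cJ(\nu P^c_t)\le\cV(\nu P^c_t)+m_\star$, we obtain
\begin{equation}\label{eq:touch}
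\liminf_{t\to0}\frac{\cV(\nu P^c_t)-\cV(\nu)}{t}\ge\tau\big(m_\star+\cV(\nu)-\nu(\kappa_o^c)\big).
\end{equation}
With all rates equal to $1$, this shows that $\nu$ satisfies the hypothesis of Lemma~\ref{lem:step}. With the control given by that lemma, \eqref{eq:touch} yields $\gamma\ge\tau(m_\star-\gamma)$. Since $\gamma$ is arbitrary, $m_\star\le0$.

Thus $\cJ\le\cV$ on all of $\cP$. The open sets $\{\nu:\nu(v_\pi)<\cV_R(\nu)+\delta\}$, indexed by $(\pi,R)$, therefore cover $\cP$. Take a finite subcover and the largest radius in it.
\end{proof}

\subsection{From Policies to a Wavefunction}

\begin{lemma}\label{lem:U}
There are local functions $w_1,\dots,w_M$ on $\Omega$ such that, on every instance $I$ with $n$ sites, the function $U(x)=\max_m\sum_jw_m(I,j,x)$ satisfies
\begin{align}
\Eloc[U](x)&\le-\tau U(x)+\delta n&&\text{for all }x,\label{eq:U1}\\
\E_{x\sim q}[-\tau U(x)]&\le E_R(q)+2\delta n&&\text{for all }q.\label{eq:U2}
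\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:moves}, $\Eloc[u]=\sum_jd_j-\sum_\alpha a_\alpha e^{\nabla_\alpha u}$. For all $c\ge0$ and real $z$ we have $-ae^z\le c\log(c/a)-c-cz$. Hence every control satisfies
\[
\Eloc[u]\le\sum_j\kappa_j^c-\cL_cu .
\]
Fix $\pi\in\Pi$ and put $u^s(x)=-\tau^{-1}\sum_jv_{\pi^s}(I,j,x)$. On an interval where $\pi$ uses the control $c$, the backward equation reads $\partial_su^s=\sum_j\kappa^c_j+\tau u^s-\cL_cu^s$. Therefore
\begin{equation}\label{eq:back}
\Eloc[u^s]\le\partial_su^s-\tau u^s ,
\end{equation}
with right derivatives at switching times. At the last switching time $S$, the right derivative is zero.

The generator maps an $\ell$-local function $f$ to an $(\ell+r+1)$-local function of norm at most $C(\Delta+1)^\ell\|f\|_\infty$. Since $\partial_s^2u^s=(\tau-\cL_c)\partial_su^s$, Lemma~\ref{lem:speed} gives $|\partial_s^2u^s|\le Cn$ between switching times, with $C$ independent of $I$. Choose a fine grid $0=s_0<\dots<s_K=S$ containing all switching times. Then \eqref{eq:back} gives
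\begin{equation}\label{eq:grid}
\Eloc[u^{s_i}]\le\frac{u^{s_{i+1}}-u^{s_i}}{s_{i+1}-s_i}-\tau u^{s_i}+\frac{\delta n}2 ,
\end{equation}
where the quotient is omitted for $i=K$.

Define $\wt u^{s_i}$ by truncating the expansion of Lemma~\ref{lem:speed} at $\ell\le\ell_0$. One move affects at most $(\Delta+1)^{\ell+1}$ of the functions $f_\ell(I,j,\cdot)$. So $|\nabla_\alpha u^{s_i}|\le C$, and both $|\wt u^{s_i}-u^{s_i}|/n$ and $|\nabla_\alpha(\wt u^{s_i}-u^{s_i})|$ tend to zero as $\ell_0\to\infty$, uniformly in $I$ and $x$. For large $\ell_0$, inequality \eqref{eq:grid} therefore holds for the functions $\wt u^{s_i}$ with $\delta$ in place of $\delta/2$, and $\tau|\wt u^0-u^0|\le\delta n$.

Let $U$ be the maximum of $\wt u^{s_i}$ over all $\pi\in\Pi$ and all grid points. Fix $x$, and let $\wt u=\wt u^{s_i}$ attain the maximum at $x$. Then $\nabla_\alpha U(x)\ge\nabla_\alpha\wt u(x)$ for every $\alpha$, so $\Eloc[U](x)\le\Eloc[\wt u](x)$. The quotient in \eqref{eq:grid} is nonpositive at $x$, by maximality. This proves \eqref{eq:U1}.

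Finally, $\E_q[-\tau U]\le n\,\nu_{I,q}(v_\pi)+\delta n$ for every $\pi\in\Pi$. Lemma~\ref{lem:compare} and \eqref{eq:dom} now give \eqref{eq:U2}.
\end{proof}

\subsection{Transformer Implementation}

\begin{lemma}\label{lem:tf}
Let the sites carry symbols from a finite alphabet. Any $M$ functions of the symbol-labeled rooted ball $B_\ell(j)$ can be computed exactly, in the first $M$ rows of column $j$, by a Transformer of depth $L=\ell+1$ whose width and weights are independent of the graph.
\end{lemma}

\begin{proof}
Suppose each column holds a one-hot symbol that includes its positional label. Take $\bm Q=\bm K=\bm 0$, so that all unmasked attention weights equal $1/2$. Let $\bm V$ copy twice the one-hot block into unused rows. The neighbors of $j$ have distinct labels, so column $j$ receives the indicator vector of the set of their symbols.

The old block and the new block together form a binary vector $z$. For each possible value $z'$, the Hamming distance $\mathrm{dist}(z,z')$ is affine in $z$, and $\mathrm{ReLU}(1-\mathrm{dist}(z,z'))=\mathbf 1_{z=z'}$. The feed-forward layer can thus write any function of $z$ into unused rows, in particular its one-hot code.

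After $L$ rounds, $z$ determines the symbols along all walks of length at most $L$ from $j$. The positional labels are distinct on $B_L(j)$, so these walks determine $B_\ell(j)$ with its edges and symbols. The last feed-forward layer writes the $M$ required values.
\end{proof}

\subsection{Composition of the Bounds}

By Lemmas~\ref{lem:U} and \ref{lem:tf}, one Transformer outputs $\wh\psi=e^U$ on every instance. Let $\wh p\propto e^{2U}$. Its entropy is at most $n\log2$, so for every $x$,
\[
2U(x)\le\log\sum_ye^{2U(y)}=2\,\E_{\wh p}U+\mathrm{Entropy}(\wh p)\le2\,\E_{\wh p}U+n\log2 .
\]
By \eqref{eq:U1} and $\tau=\delta$,
\[
\cE_H(\wh\psi)=\E_{\wh p}\,\Eloc[U]\le-\tau\E_{\wh p}U+\delta n\le-\tau U(x)+2\delta n .
\]
Averaging over $x\sim q$ and using \eqref{eq:U2} gives $\cE_H(\wh\psi)\le E_R(q)+4\delta n$. This proves Theorem~\ref{thm:strong}. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

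The construction is made separately for each root move $\alpha$. We abbreviate $\theta=\theta_\alpha$, $a=a_\alpha$ and $\ol\nu=\ol\nu_\alpha$. Let $\ol\mu=(\mu+\mu^\alpha)/2$, with $\mu$ as in (P1). The letter $\beta$ ranges over all moves of the instance.

\paragraph{Step 1: Local approximations with bounded total influence.}
Draw $(I,o,x)$ from $\ol\nu$, and let $y$ be the result of running $Q_t$ from $x$. Thus $y$ is obtained by applying each move $\beta$ with $\xi_\beta=1$, where the $\xi_\beta$ are independent Bernoulli variables of mean $p_t=(1-e^{-2t})/2$. This noise commutes with flips. So the angle $\theta_t$ of $\nu Q_t$ satisfies $\cos^2\theta_t(y)=\E[\cos^2\theta(x)\mid I,o,y]$.

The strings $x$ and $y$ differ on $B_1(o)$ with probability at most $Ct$. By Lemma~\ref{lem:angle} and $a\ge\lambda$,
\[
\E[a(y)\sin2\theta_t(y)]-\E[a(x)\sin2\theta(x)]\ge2\lambda\,\E\sin^2(\theta_t(y)-\theta(x))-Ct .
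\]
This holds for every root move, and the diagonal term of \eqref{eq:V} changes by at most $Ct$. The hypothesis of the lemma therefore forces $\E(\theta_t(y)-\theta(x))^2\le Ct$. Local functions are dense in $L^2(\ol\nu Q_t)$, so there is a local $D_t:\Omega\to[0,\pi/2]$ with
\begin{equation}\label{eq:Dt}
\E(D_t(y)-\theta(x))^2\le Ct .
\end{equation}

The function $f_t=Q_tD_t$ is local. By \eqref{eq:Dt} and Jensen's inequality, $f_t\to\theta$ in $L^2(\ol\nu)$. For fixed $(I,o,x)$,
\[
\nabla_\beta f_t(x)=(1-2p_t)\big(\E[D_t(y)\mid\xi_\beta=1]-\E[D_t(y)\mid\xi_\beta=0]\big).
\]
Bessel's inequality for the orthogonal variables $\xi_\beta-p_t$ gives
\[
p_t(1-p_t)\sum_\beta(\nabla_\beta f_t(x))^2\le\operatorname{Var}_\xi D_t(y)\le\E_\xi(D_t(y)-\theta(x))^2 .
\]
By \eqref{eq:Dt}, we conclude that $\int\sum_\beta(\nabla_\beta f_t)^2\,d\ol\nu\le C$ for all small $t$.

\paragraph{Step 2: Dominated convergence of the differences.}
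Define a $\sigma$-finite measure $\omega$ on tuples $(I,o,x,\beta)$ by
\[
\int F\,d\omega=\E\sum_\beta\int F(I,o,x,\beta)\sqrt{d\ol\mu\,d\ol\mu^\beta}.
\]
It is invariant under $x\mapsto x^\alpha$ and under $x\mapsto x^\beta$. A property that holds $\ol\nu$-almost everywhere holds $\omega$-almost everywhere at each of $x$, $x^\alpha$, $x^\beta$ and $(x^\alpha)^\beta$. Write $\nabla f$ for the function $(I,o,x,\beta)\mapsto\nabla_\beta f$. Since $(\nabla_\beta f)^2$ is invariant under $\beta$, the AM--GM inequality gives
\[
\int(\nabla f_t)^2d\omega\le\int\sum_\beta(\nabla_\beta f_t)^2d\ol\nu\le C.
\]

Choose a sequence $t\to0$ along which $f_t\to\theta$ almost everywhere. Along it, $\nabla f_t$ is bounded in $L^2(\omega)$ and converges to $\nabla\theta$ almost everywhere, hence weakly. By Mazur's lemma, there are finite convex combinations $b_k$ of later and later terms with $\nabla b_k\to\nabla\theta$ in $L^2(\omega)$. Each $b_k$ is local and takes values in $[0,\pi/2]$. After passing to a subsequence, there is $\Theta\in L^2(\omega)$ such that
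\begin{equation}\label{eq:Theta}
b_k\to\theta\quad\ol\nu\text{-a.e.},\qquad|\nabla b_k|\le\Theta,\quad|\nabla\theta|\le\Theta\quad\omega\text{-a.e.}
\end{equation}

\paragraph{Step 3: The control and its cost.}
Let $\zeta:[0,\pi/2]\to[0,1]$ be Lipschitz, symmetric about $\pi/4$, and zero near both endpoints. The function $G(\vartheta)=\zeta(\vartheta)\sqrt{\tan\vartheta}$ is Lipschitz and satisfies
\begin{equation}\label{eq:balance}
G(\pi/2-\vartheta)\sin\vartheta=G(\vartheta)\cos\vartheta .
\end{equation}
Put $g_\alpha=\sqrt a\,G(b_k)$ and $c_\alpha=g_\alpha^2$. Doing this for all root moves defines a control $c$, which depends on $\zeta$ and $k$. As $k\to\infty$, bounded convergence and $d\nu=2\cos^2\theta\,d\ol\nu$ give
\[
\int\Big(c_\alpha\log\frac{c_\alpha}a-c_\alpha\Big)d\nu\longrightarrow\int a\,\zeta(\theta)^2\sin2\theta\,\big(\log\zeta(\theta)^2+\log\tan\theta-1\big)\,d\ol\nu .
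\]
The term with $\log\tan\theta$ is odd under $\alpha$, so it integrates to zero. As $\zeta\to1$ on $(0,\pi/2)$, the rest tends to $-\int a\sin2\theta\,d\ol\nu$. We can therefore fix $\zeta$ so that $\nu(\kappa_o^c)\le\cV(\nu)+\gamma$ for all large $k$.

\paragraph{Step 4: A quantum lift of the dynamics.}
Fix $(I,o)$. Let $m$ be a convex combination, with positive weights, of all finite flips of $\mu$. On $L^2(m)$, let functions act by multiplication and put $X_\beta\varphi=\sqrt{dm^\beta/dm}\,\varphi^\beta$. The same formula defines single-site flips. These are commuting self-adjoint unitaries with $X_\beta f=f^\beta X_\beta$, so they represent the matrix algebra of every finite set of qubits.

Let $\phi=\sqrt{d\mu/dm}$ and write $\langle O\rangle=\langle\phi,O\phi\rangle$. For local $O$, this is the limit of $\langle\sqrt{\mu_B},O\sqrt{\mu_B}\rangle$ over growing balls, so it is measurable in $(I,o)$ and depends only on $\mu$. By \eqref{eq:V}, $\E\langle h_o\rangle=\cV(\nu)$.

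For every move $\beta$, define
\[
A_\beta=(X_\beta-1)g_\beta,\qquad\cG_\beta(O)=A_\beta^*OA_\beta-\tfrac12(A_\beta^*A_\beta O+OA_\beta^*A_\beta).
\]
For a diagonal operator $f$, dropping the index, we have
\[
A^*fA=g(f^\beta+f-Xf-fX)g,\qquad\tfrac12(A^*Af+fA^*A)=g(2f-Xf-fX)g .
\]
Hence $\cG_\beta(f)=c_\beta\nabla_\beta f$. On diagonal operators, this Lindblad evolution is exactly the controlled Markov process.

Let $\cG^{[\ell]}$ be the sum of $\cG_\beta$ over moves at sites of $B_\ell(o)$. The map $\exp(t\cG^{[\ell]})$ is unital and completely positive, hence a contraction. Since $\cG_\beta(O)=0$ when $O$ and $A_\beta$ have disjoint supports, $\|(\cG^{[\ell]})^2(h_o)\|\le C_k$, with $C_k$ independent of $\ell$ and $I$.

For any $R$, the functional $O\mapsto\langle\exp(t\cG^{[\ell]})(O)\rangle$ defines a density matrix on $B_R(o)$. Its diagonal is the law at time $t$ of the restricted process of Lemma~\ref{lem:speed}, started from $\mu$. Apply \eqref{eq:dom} and Taylor's formula. Let $\ell\to\infty$, using continuity of $\cV_R$, and then let $R\to\infty$. This gives
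\begin{equation}\label{eq:taylor}
\cV(\nu P^c_t)\le\cV(\nu)+t\,\Lambda_k+C_kt^2,\qquad\Lambda_k=\E\sum_\beta\langle\cG_\beta(h_o)\rangle .
\end{equation}

\paragraph{Step 5: The first-order term tends to zero.}
By (P1) and (P2), and since all operators are real,
\[
\Lambda_k=\sum_{\alpha\text{ at }o}\E\sum_i\langle\cG_\alpha(h_i)\rangle
=\sum_{\alpha\text{ at }o}\E\sum_i\langle A_\alpha\phi,[h_i,A_\alpha]\phi\rangle .
\]
Fix $\alpha$ and write $A=A_\alpha$, $g=g_\alpha$ and $\Phi=\sqrt{d\ol\mu/dm}$. Then $\phi=\sqrt2\cos\theta\,\Phi$ and $X_\alpha\Phi=\Phi$, so
\[
A\phi=\sqrt2\,F\Phi,\qquad F=\sqrt a\,\big(G(b_k^\alpha)\sin\theta-G(b_k)\cos\theta\big).
\]
The function $F$ is bounded uniformly in $k$. By \eqref{eq:Theta} and \eqref{eq:balance}, it tends to zero $\ol\nu$-almost everywhere. Hence $\E\|A\phi\|^2\to0$. Since $\|A\|$ is also bounded uniformly in $k$, the boundedly many terms with $i\in B_2(o)$ tend to zero.

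For $i\notin B_2(o)$, the term $h_i$ commutes with $X_\alpha$, so $[h_i,A]=(X_\alpha-1)[h_i,g]$. Also $(X_\alpha-1)A=-2A$ and $[h_i,g]=-\sum_{\beta\text{ at }i}a_\beta(\nabla_\beta g)X_\beta$. Let $\omega'$ be the restriction of $\omega$ to moves at sites outside $B_2(o)$. The total contribution of these sites is
\begin{equation}\label{eq:far}
4\int a_\beta\,(\nabla_\beta g)\,F\cos\theta^\beta\,d\omega'
=2\int a_\beta\,(\nabla_\beta g)\,\big(F\cos\theta^\beta-F^\beta\cos\theta\big)\,d\omega' ,
\end{equation}
where we symmetrized under $x\mapsto x^\beta$.

These moves do not change $a$. For fixed $a$, the function $g$ is Lipschitz in $b_k$, and $F$ is Lipschitz in $(b_k,b_k^\alpha,\theta)$. So \eqref{eq:Theta} gives
\[
|\nabla_\beta g|\le C\Theta,\qquad|F\cos\theta^\beta-F^\beta\cos\theta|\le|F|\,|\nabla_\beta\theta|+|\nabla_\beta F|\le C(\Theta+\Theta^\alpha),
\]
with $C$ independent of $k$. The integrand on the right of \eqref{eq:far} is thus dominated by $C\Theta(\Theta+\Theta^\alpha)\in L^1(\omega)$. It tends to zero almost everywhere, because $F$ and $F^\beta$ do. By dominated convergence, $\Lambda_k\to0$.

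Fix $k$ large enough for Step 3 and for $\Lambda_k\le\gamma/2$. Then \eqref{eq:taylor} proves the second inequality of the lemma for $t\le\gamma/(2C_k)$. \qed

\section{Proof of Theorem~\ref{thm:icl}}\label{app:icl}

We estimate the couplings locally from the examples and then apply Theorem~\ref{thm:main}. Here $C$ depends only on $\Delta$ and $J_{\max}$. Take $h_j=-X_j+J_jZ_j+\frac12\sum_{i\sim j}J_{ij}Z_iZ_j$. Theorems~\ref{thm:main} and \ref{thm:strong} apply after division by a constant.

Let $V$ be the diagonal part of $H$. The ground state $\psi^\star$ is positive by the Perron--Frobenius theorem. Put $p=(\psi^\star)^2$ and $r_i(x)=\psi^\star(x^i)/\psi^\star(x)$. The eigenvalue equation is $V-\sum_ir_i=E_0$, so
\begin{equation}\label{eq:diff}
\nabla_jV=\sum_i\nabla_jr_i .
\end{equation}

\paragraph{The ratios are bounded.} Let $x$ maximize $r_j$. For $i\ne j$ we have $r_i(x^j)/r_i(x)=r_j(x^i)/r_j(x)\le1$, so $\nabla_jr_i(x)\le0$. Then \eqref{eq:diff} gives $r_j(x)-1/r_j(x)\le|\nabla_jV(x)|$. Hence $1/r_0\le r_j\le r_0$ everywhere, with $r_0=1+2(\Delta+1)J_{\max}$. Summing over the bits outside $B$ gives the same bounds for $r_j^B(x)=\sqrt{p_B(x^j)/p_B(x)}$, whenever $j\in B$.

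\paragraph{The ratios are nearly local.} Fix $\delta>0$. Since $E_0\le\cE_H(\wh\psi)$, Theorem~\ref{thm:strong} provides $R$ with $E_0-E_R(p)\le\delta n$. The diagonal terms cancel in this difference, so
\[
\sum_i\delta_i\le\delta n,\qquad\delta_i=\langle\sqrt{p_{B_R(i)}},X_i\sqrt{p_{B_R(i)}}\rangle-\langle\psi^\star,X_i\psi^\star\rangle .
\]
For $B\supseteq B_R(i)$, write $r_i=\tan\theta$ and $r_i^B=\tan\theta^B$. Under $(p+p^i)/2$, the function $\cos^2\theta^B$ is the conditional expectation of $\cos^2\theta$ given $x_B$, and $\langle\sqrt{p_B},X_i\sqrt{p_B}\rangle=\E\sin2\theta^B$. By Lemma~\ref{lem:angle}, this quantity decreases as $B$ grows, and $2\E\sin^2(\theta-\theta^B)\le\delta_i$. Since the ratios are bounded,
\begin{equation}\label{eq:ratio}
\E_p|r_i-r_i^B|\le C\sqrt{\delta_i}.
\end{equation}

\paragraph{Recovering the couplings.} Fix $j$, and let $A=B_1(j)$ and $B=B_{R+1}(j)$. For $w\in\{0,1\}^A$ and a real vector $\varphi$ on any set of qubits containing $A$, define
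\[
\mathsf N_w(\varphi)=\sum_{x:\,x_A=w}\ \sum_{i\in A}\big[\varphi(x)\varphi((x^j)^i)-\varphi(x^j)\varphi(x^i)\big],\qquad
\mathsf D_w(\varphi)=\sum_{x:\,x_A=w}\varphi(x)\varphi(x^j).
\]
Multiply \eqref{eq:diff} by $\psi^\star(x)\psi^\star(x^j)$ and sum over $x_A=w$. The terms with $i\notin A$ cancel under $x\mapsto x^i$. Since $\nabla_jV$ depends only on $x_A$,
\[
\nabla_jV(w)=\frac{\mathsf N_w(\psi^\star)}{\mathsf D_w(\psi^\star)},\qquad\mathsf D_w(\psi^\star)\ge d_0:=r_0^{-1}(1+r_0^2)^{-\Delta-1}.
\]
We have $\mathsf N_w(\psi^\star)=\E_p[\mathbf 1_{x_A=w}\,r_j\sum_{i\in A}\nabla_jr_i]$ and $\mathsf D_w(\psi^\star)=\E_p[\mathbf 1_{x_A=w}\,r_j]$. The same formulas hold for $\sqrt{p_B}$ with $r^B$ in place of $r$. By \eqref{eq:ratio} and $p(x^j)\le r_0^2p(x)$, replacing $\psi^\star$ by $\sqrt{p_B}$ changes each quantity by at most $C\sum_{i\in A}\sqrt{\delta_i}$.

Let $\wt p$ be the empirical distribution of the examples. Both quadratic forms have norm at most $C$, and
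\[
\E\big\|\sqrt{\wt p_B}-\sqrt{p_B}\big\|^2\le\sum_z\frac{\operatorname{Var}\wt p_B(z)}{p_B(z)}\le\frac{2^{|B|}}N .
\]
Estimate $\nabla_jV(w)$ by $\mathsf N_w(\sqrt{\wt p_B})/\max\{\mathsf D_w(\sqrt{\wt p_B}),d_0\}$. Since $\nabla_jV=-2Z_j(J_j+\sum_{i\sim j}J_{ij}Z_i)$, the Fourier coefficients of this estimate give estimates of the couplings at $j$. Clip them to $[-J_{\max},J_{\max}]$ and let $\wt h_j$ be the resulting term. Then
\[
\E\|\wt h_j-h_j\|\le C\Big(\sum_{i\in A}\sqrt{\delta_i}+\sqrt{2^{|B|}/N}\Big).
\]
We have $\sum_i\sqrt{\delta_i}\le n\sqrt\delta$ and $|B|\le(\Delta+1)^{R+1}$. Choosing first $\delta$ and then $N$ gives $\E\|\wt H-H\|\le\epsilon n/3$ for $\wt H=\sum_j\wt h_j$.

Let $\wh\psi$ be the state of Theorem~\ref{thm:main} for $\wt H$, with error $\epsilon n/3$. Then $\cE_H(\wh\psi)\le E_0(H)+\epsilon n/3+2\|\wt H-H\|$, which gives the claimed bound in expectation. Each $\wt h_j$ is a function of the example prompt on $B_{R+1}(j)$. So the local functions in Lemma~\ref{lem:U} are local functions of the examples and the query, and Lemma~\ref{lem:tf} provides the Transformer. \qed

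\section{Proofs of Corollaries~\ref{cor:phys} and \ref{cor:long}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:phys}]
Under the condition on $H$, the ground state is positive and $H\psi^\star/\psi^\star=E_0$. Therefore
\[
\eta n=\sum_{x\ne y}|H(x,y)|\,\ol\psi(x)^2\Big(\frac{\psi^\star(y)}{\psi^\star(x)}-\frac{\ol\psi(y)}{\ol\psi(x)}\Big).
\]
For a pair $\{x,y\}$, put $\tan\theta=\ol\psi(y)/\ol\psi(x)$ and $\tan\theta'=\psi^\star(y)/\psi^\star(x)$. By Lemma~\ref{lem:angle}, the pair contributes at least $2|H(x,y)|(\ol\psi(x)^2+\ol\psi(y)^2)\sin^2(\theta-\theta')$. Keep only the pairs with $y=x^j$. For them,
\[
\|\chi_j^{\wh\psi}-\chi_j^{\psi^\star}\|_2^2=2-2\cos(\theta-\theta')\le2\sin^2(\theta-\theta').
\]
This proves \eqref{eq:mse}. Inequality \eqref{eq:obs} is the variational principle for $H\pm sO$ with trial state $\ol\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
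Note that $\sum_a\|h_a\|\le n$. For $K\ge1$, keep each term independently with probability $p_a=\min\{1,K\|h_a\|\}$, and divide it by $p_a$. The centered summands have norm at most $1/K$ and total variance at most $n/K$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} bounds the expected norm of their sum by
\[
\sqrt{2(n/K)\log2^{n+1}}+\frac{\log2^{n+1}}{3K}\le\frac{Cn}{\sqrt K}.
\]
Next, delete every term that touches a qubit with more than $K'$ kept terms. Given that $a$ is kept, each of its qubits has at most $K$ other kept terms in expectation. By Markov's inequality, the expected total norm deleted is at most $nkK/K'$.

Choose $K$ and then $K'$ so that the resulting $H'$ satisfies $\E\|H'-H\|\le\epsilon n/3$. Assign each remaining term to one of its qubits. Then $H'/K'$ has the form \eqref{eq:H} with degree at most $kK'$. Apply Theorem~\ref{thm:main} to it with accuracy $\epsilon/(3K')$.
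\end{proof}

\section{Auxiliary Materials}\label{app:aux}

\begin{lemma}\label{lem:dom}
Let $\rho$ be positive semidefinite with diagonal $q$, and let $h$ be real symmetric with nonpositive off-diagonal entries. Then $\langle\sqrt q,h\sqrt q\rangle\le\tr(\rho h)$.
\end{lemma}

\begin{proof}
Compare the two sides entry by entry, using $|\rho(x,y)|\le\sqrt{q(x)q(y)}$.
\end{proof}

\begin{lemma}\label{lem:angle}
For $\theta\in[0,\pi/2]$ and $\theta'\in(0,\pi/2)$,
\[
\cos^2\theta\tan\theta'+\sin^2\theta\cot\theta'-\sin2\theta=\frac{2\sin^2(\theta-\theta')}{\sin2\theta'}\ge2\sin^2(\theta-\theta').
\]
If $\theta,\theta'\in[0,\pi/2]$ are random and $\cos^2\theta'=\E[\cos^2\theta\mid\mathcal F]$, then
\[
\sin2\theta'-\E[\sin2\theta\mid\mathcal F]\ge2\,\E[\sin^2(\theta-\theta')\mid\mathcal F].
\]
\end{lemma}

\begin{proof}
The identity follows on multiplying by $\sin\theta'\cos\theta'$. For the second claim, take conditional expectations where $0<\theta'<\pi/2$. The first two terms then sum to $\sin2\theta'$. Where $\theta'$ is an endpoint, $\theta=\theta'$ almost surely.
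\end{proof}

\end{document}
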